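# MTL-Model Checking of L/U-Automata with Slack: Undecidability Ends at Multiply Recursive Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quaas proved that MTL-model checking is undecidable for one-clock parametric timed automata. The proof uses the constraint $x=p$, and such equalities were suggested as the cause. We determine how far the equality must be relaxed before the problem becomes decidable. Given an automaton with one lower-bound parameter $p$ and one upper-bound parameter $q$, we ask whether an MTL formula holds on all accepted finite timed words, for all non-negative integer values with $q\le g(p)$. For computable $g$, we prove that this is undecidable if, and only if, $g$ is unbounded and lies below some multiply recursive function. Undecidability holds for deterministic one-clock automata, and decidability for any number of clocks. The same border applies when the parameters are unit fractions and the slack is imposed on their denominators. We also show that, over the integers, the least $q$ that admits a violation can be any non-decreasing multiply recursive function of $p$, and nothing else.

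## 1 Introduction

Timed automata [1] and metric temporal logic (MTL) [10] are standard formalisms for modelling and specifying real-time systems. Over finite timed words, one can decide whether all behaviours of a timed automaton satisfy an MTL formula [14]. Parametric timed automata [2] leave some timing constants open, and one would like to know whether the formula holds whichever values are chosen. Quaas [15] showed that this is undecidable for deterministic automata with one clock and one parameter.

That proof divides the work between the formula and the automaton. The formula describes the computations of a channel machine, but cannot prevent spurious messages from appearing. The automaton rules them out by using the constraint $x=p$ to check that the first and the last configuration have equal length. The paper ends by pointing to equality constraints as a likely source of undecidability. It asks about *L/U-automata* [8], where each parameter is only a lower bound or only an upper bound. Indeed, if $x=p$ is replaced by $p\le x\le q$ with independent $p$ and $q$, then one may put $p=0$ and $q=\infty$, and the question becomes decidable.

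Equality and independence are two extremes. A physical timer is not exact, but its bounds are related: one may know that $q\le p+1$, or that $q\le 2p$. This suggests the question studied here:

> *How much slack between the two bounds is needed to restore decidability?*

One might expect that little is needed, since a single unnoticed error can ruin the simulation in [15]. We prove that the slack must exceed every multiply recursive function somewhere. For computable $g$, model checking over the integer valuations with $q\le g(p)$ is undecidable exactly if $g$ is unbounded and lies below a multiply recursive function (Theorem 4.1). Thus the problem is undecidable when $g$ is Ackermann's function, and decidable when $g$ is the hyper-Ackermann function. The reduction in [15] uses small parameter values, namely unit fractions, and we prove that the border is the same for those.

The theorem rests on a description of how the two parameters can trade against each other. Map each integer $p$ to the least integer $q$ that admits a violation, or to $\infty$ if there is none. The functions obtained in this way are exactly the non-decreasing multiply recursive ones (Theorem 4.2). As corollaries, we characterise the sets of integer values at which a one-parameter automaton can violate an MTL formula, and we answer the question on L/U-automata from [15].

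*Related work.* Decidability results for parametric timed automata are surveyed in [3]. Apart from [15], the closest work is that of Bozzelli and La Torre [5], who constrain the parameters of L/U-automata by linear systems. Emptiness is decidable if lower-bound parameters are never compared with upper-bound parameters, and undecidable in general. Our theorem classifies, for MTL, each computable comparison $q\le g(p)$ separately. Doyen [7] showed that parametric reachability with several clocks is undecidable even without equality constraints. André, Lime and Ramparison [4] proved undecidability for nested TCTL with upper-bound parameters only. We know of no earlier classification by the growth of the slack.

Our proofs borrow several ideas.

- The encoding of faulty channel machines in MTL, and the word abstraction of alternating timed automata, are due to Ouaknine and Worrell [13, 14].
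- Chambart and Schnoebelen [6] make a lossy simulation reliable by computing a fast-growing function beforehand and inverting it afterwards. We use a variant of the rules that Karandikar and Schmitz [9] give for this.
- Letting a budget grow by one per round, so that a faulty round gains nothing, goes back to Mayr's work on lossy counter machines [12].
- Our upper bounds use the Length Function Theorem of Schmitz and Schnoebelen [16].

We combine the second and third ideas to realise a prescribed trade-off exactly, although errors go undetected. For small parameters we add a relaxation of the clock constraints to a grid, which keeps the upper bound multiply recursive.

## 2 Parametric Timed Automata

Fix an alphabet $\Sigma$, a set $\mathcal X$ of clocks and a set $\mathcal P$ of parameters, all finite. A *timed word* is a non-empty finite sequence $(\sigma_1,t_1)\dots(\sigma_N,t_N)$ with $\sigma_i\in\Sigma$ and reals $0\le t_1\le\dots\le t_N$. A *clock constraint* is a possibly empty conjunction of atoms $x\sim c$, where $x\in\mathcal X$, $c\in\mathbb N\cup\mathcal P$ and ${\sim}\in\{<,\le,=,\ge,>\}$.

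A *parametric timed automaton* $\mathcal A$ has finitely many locations, some of them initial and some final. Each of its finitely many edges carries a letter, a clock constraint and a set of clocks to reset. Given a valuation $\pi:\mathcal P\to\mathbb Q_{\ge0}$, a run starts in an initial location at time $0$ with all clocks zero. At time $t_i$ it takes an edge labelled $\sigma_i$ whose constraint holds under $\pi$, and then performs the resets. We write $L_\pi(\mathcal A)$ for the set of timed words with a run that ends in a final location. The automaton is *deterministic* if it has one initial location, and distinct edges with the same source and letter are never enabled together.

In this paper an *L/U-automaton* has two parameters. The parameter $p$ occurs only in atoms $x>p$ and $x\ge p$, and the parameter $q$ only in atoms $x<q$ and $x\le q$. We consider two families of valuations $\pi_{n,m}$ with $n,m\in\mathbb N$, which we call *scales*:

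| | $\pi_{n,m}(p)$ | $\pi_{n,m}(q)$ |
|---|---|---|
| large scale | $n$ | $m$ |
| small scale | $1/(m+1)$ | $1/(n+1)$ |

On both scales, $n=m$ means $p=q$, and

$$n'\le n\ \text{ and }\ m\le m'\quad\text{imply}\quad L_{\pi_{n,m}}(\mathcal A)\subseteq L_{\pi_{n',m'}}(\mathcal A).\tag{1}$$

**Example 2.1.** Consider a loop with constraint $p\le x\le q$ that resets $x$, and let $n\le m$. On the large scale, each iteration lasts between $n$ and $m$ time units. On the small scale, a sequence of iterations that lasts exactly one time unit has length between $n+1$ and $m+1$. In both cases the automaton counts, with an uncertainty given by the distance from $n$ to $m$.

## 3 Metric Temporal Logic

MTL formulae are given by the grammar

$$\varphi::=\sigma\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathsf U_I\,\varphi,$$

where $\sigma\in\Sigma$ and $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. As in [15], we use the strict pointwise semantics over finite timed words. The formula $\sigma$ holds at position $i$ if $\sigma_i=\sigma$. The formula $\varphi_1\mathsf U_I\varphi_2$ holds at $i$ if $\varphi_2$ holds at some $j>i$ with $t_j-t_i\in I$, and $\varphi_1$ holds at all positions strictly between $i$ and $j$. A word satisfies $\varphi$ if $\varphi$ holds at its first position.

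We omit $I=[0,\infty)$ and put $\mathsf X_I\varphi=\mathtt{false}\,\mathsf U_I\varphi$, $\mathsf F_I\varphi=\mathtt{true}\,\mathsf U_I\varphi$ and $\Box\varphi=\varphi\wedge\neg\mathsf F\neg\varphi$. A set of letters stands for their disjunction.

A valuation $\pi$ is *safe* for $\mathcal A$ and $\varphi$ if every word in $L_\pi(\mathcal A)$ satisfies $\varphi$, and *unsafe* otherwise. Safety of a given valuation is decidable: clear the denominators and apply [14]. Fix a scale and a function $g:\mathbb N\to\mathbb N$.

**MTL-Model Checking Problem with Slack $g$**

**INPUT:** An L/U-automaton $\mathcal A$, an MTL formula $\varphi$.

**QUESTION:** Is $\pi_{n,m}$ safe for all $n,m\in\mathbb N$ with $m\le g(n)$?

The reduction in [15] likewise concerns the existence of an unsafe valuation, although the problem there is worded as the existence of a safe one. Corollary 4.11 treats both readings.

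The *threshold function* of $\mathcal A$ and $\varphi$ is

$$\theta(n)=\min\{m\in\mathbb N\mid\pi_{n,m}\text{ is unsafe}\}\in\mathbb N\cup\{\infty\}.$$

By (1), $\theta$ is non-decreasing, and $\pi_{n,m}$ is unsafe exactly if $\theta(n)\le m$. So the problem asks whether $\theta(n)>g(n)$ for all $n$.

## 4 Main Result

For ordinals below $\omega^\omega$ in Cantor normal form, the fast-growing functions are defined by

$$F_0(n)=n+1,\qquad F_{\alpha+1}(n)=F_\alpha^{\,n+1}(n),\qquad F_{\alpha+\omega^i}(n)=F_{\alpha+\omega^{i-1}(n+1)}(n)\quad(i\ge1).$$

We use the standard machine description of the multiply recursive functions; see [11] and [9, Section 3.1]. A function $\mathbb N^d\to\mathbb N\cup\{\infty\}$ is *multiply recursive* if, for some $k,c\in\mathbb N$, a deterministic Turing machine computes it in space $F_{\omega^k}(n_1+\dots+n_d+c)$. Here numbers are written in unary and $\infty$ is a special answer.

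The class contains the primitive recursive functions and the Ackermann function $F_\omega$, and it is closed under composition and primitive recursion. No finite-valued member bounds the hyper-Ackermann function $n\mapsto F_{\omega^{n+1}}(n)$.

**Theorem 4.1.** *Fix either scale, and let $g:\mathbb N\to\mathbb N$ be computable. The MTL-model checking problem with slack $g$ is undecidable if, and only if, $g$ is unbounded and there is a multiply recursive $f:\mathbb N\to\mathbb N$ with $g(n)\le f(n)$ for all $n$. In that case it is undecidable for deterministic automata with one clock.*

**Theorem 4.2.** *On the large scale, a function $h:\mathbb N\to\mathbb N\cup\{\infty\}$ is the threshold function of some L/U-automaton and MTL formula if, and only if, it is non-decreasing and multiply recursive. A deterministic automaton with one clock and one location suffices.*

Sections 4.1 to 4.4 construct instances with a prescribed threshold function. Section 4.5 gives the upper bounds, and Section 4.6 derives the theorems.

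### 4.1 Channel Machines

We write $y\sqsubseteq y'$ if the word $y$ can be obtained from $y'$ by deleting letters.

Our channel machines rewrite their whole channel in each step. Let $M$ be a finite set of messages. An *action* is a pair $\mu/\mu'$ with $\mu,\mu'\in M\cup\{\varepsilon\}$; it reads $\mu$ and writes $\mu'$. For a sequence $\beta$ of actions, $\mathrm{rd}(\beta)$ is the word read and $\mathrm{wr}(\beta)$ is the word written.

A *channel machine* $\mathcal C$ has finitely many states, including $s_I$ and $s_F$, and a finite set $\Delta$ of *instructions*. An instruction $d$ has a source state, a target state and a regular set $R_d$ of action sequences. A *step* is a pair $(d,\beta)$ with $\beta\in R_d$.

A *computation* is a non-empty sequence of steps $(d_1,\beta_1)\dots(d_N,\beta_N)$ whose instructions form a path from $s_I$ to $s_F$, such that

$$\mathrm{rd}(\beta_1)=\varepsilon\qquad\text{and}\qquad\mathrm{rd}(\beta_{i+1})\sqsubseteq\mathrm{wr}(\beta_i)\quad(1\le i<N).$$

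So messages may be lost between steps. A sequence of steps is *error-free* if $\mathrm{rd}(\beta_{i+1})=\mathrm{wr}(\beta_i)$ throughout.

### 4.2 Encoding Faulty Computations

A *timing* of a sequence of steps gives each action an *offset* in $(0,1)$, subject to two conditions:

- The offsets increase strictly along each $\beta_i$.
- Each action of $\beta_{i+1}$ that reads a message has the same offset as some action of $\beta_i$ that writes this message.

Every error-free sequence has a timing, and any increasing offsets can be prescribed for $\beta_1$. To see this, give the reading actions of $\beta_{i+1}$ the offsets of the corresponding writing actions of $\beta_i$. Then place the other actions in the gaps, using the density of time.

For each $R_d$, fix a finite automaton with a single initial state, taking the state sets to be disjoint. Let $T$ be the set of all their transitions, and let $\Sigma=\Delta\cup T\cup\{\star\}$. An *encoding* of a computation with a timing is a timed word with the letter sequence

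$$d_N\,\tau_N\;d_{N-1}\,\tau_{N-1}\;\cdots\;d_1\,\tau_1\;\star,$$

where $\tau_i\in T^*$ is an accepting path for $\beta_i$ in the automaton of $d_i$. The letters $d_N,\dots,d_1,\star$ occur at times $t,t+1,\dots,t+N$ for some $t$. Each transition in $\tau_i$ follows $d_i$ by the offset of its action. The computation is written backwards, so its losses are the insertion errors of [13, 15].

**Lemma 4.3.** *From $\mathcal C$ one can compute an MTL formula $\psi_{\mathcal C}$ whose models are exactly the encodings.*

*Proof.* For $d\in\Delta$, let $\mathrm{pre}(d)$ consist of the instructions whose target is the source of $d$, together with $\star$ if that source is $s_I$. Associate with each $\sigma\in\Delta$ the initial state of its automaton, and with each $\sigma\in T$ its target state. Let $\mathrm{next}(\sigma)$ consist of the transitions leaving the associated state, together with $\Delta\cup\{\star\}$ if that state is accepting. Define $\psi_{\mathcal C}$ as the conjunction of:

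1. $\Box\neg\mathsf X_{[0,0]}\mathtt{true}$;
2. $\{d\in\Delta\mid d\text{ has target }s_F\}\wedge\Box(\star\to\neg\mathsf X\,\mathtt{true})$;
3. $\Box\big(d\to T\,\mathsf U_{[1,1]}\,\mathrm{pre}(d)\big)$ for $d\in\Delta$;
4. $\Box\big(\sigma\to\mathsf X\,\mathrm{next}(\sigma)\big)$ for $\sigma\in\Delta\cup T$;
5. $\Box\big(\{\tau\in T\mid\tau\text{ reads }\mu\}\to\mathsf F_{[1,1]}\{\tau\in T\mid\tau\text{ writes }\mu\}\big)$ for $\mu\in M$.

Every encoding satisfies these formulae. Conversely, by 1–4 a finite model has strictly increasing timestamps, the required letter sequence, and the required spacing of $d_N,\dots,d_1,\star$. By 5 its offsets form a timing, which implies $\mathrm{rd}(\beta_{i+1})\sqsubseteq\mathrm{wr}(\beta_i)$. Since nothing follows $\star$, formula 5 also gives $\mathrm{rd}(\beta_1)=\varepsilon$. ∎

### 4.3 Making Errors Unprofitable

With slack, a length comparison no longer excludes errors. We therefore build a machine that gains nothing from them. Its workspace is produced by a rewriting system.

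Fix $k$ and let $A=\{a_0,\dots,a_k\}$. We rewrite pairs in $(A\cup\{\#\})^*\times\mathbb N$ by the following rules, where $w\in A^*$ and $1\le i\le k$:

$$\begin{aligned}
(\#z,\ n)&\to(z,\ n+1),&&\text{(R1)}\\
(w\,a_0\,\#\,z,\ n)&\to(w\,\#^{n+1}a_0\,z,\ n),&&\text{(R2)}\\
(w\,a_i\,\#\,z,\ n)&\to(w\,a_{i-1}^{\,n+1}\#\,a_i\,z,\ n).&&\text{(R3)}
\end{aligned}$$

Up to indexing, these are rules (13)–(15) of [9] without the normalisation of words performed there. Omitting it allows a short direct proof of monotonicity.

Exactly one rule applies if the word contains $\#$, and none applies otherwise. To see that rewriting terminates, assign to each occurrence of $\#$ the ordinal sum, from left to right, of $\omega^i$ over all letters $a_i$ before it. Each rule replaces the ordinal of the first $\#$ by finitely many smaller ones. The other ordinals are unchanged, because $\omega^{i-1}(n+1)+\omega^i=\omega^i$. So the multiset of these ordinals decreases.

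Let $\mathrm{val}(z,n)$ be the number in the final pair reached from $(z,n)$. By definition, rewriting preserves $\mathrm{val}$.

**Lemma 4.4.**

(a) *If $y\sqsubseteq z$ and $n\le m$, then $\mathrm{val}(y,n)+(m-n)\le\mathrm{val}(z,m)$.*

(b) *$\mathrm{val}(a_k\#,n)\ge F_{\omega^k}(n)$.*

*Proof.* (a) We use induction on the number of rewriting steps from $(z,m)$. If $z$ contains no $\#$, then neither does $y$, and both sides equal $m$. Otherwise let $(z,m)\to(z',m')$. It suffices to find a pair $(y',n')$, equal to $(y,n)$ or to its successor, with $y'\sqsubseteq z'$ and $m'-n'\ge m-n$. If $y\sqsubseteq z'$, take $(y,n)$. So assume $y\not\sqsubseteq z'$.

For (R1), we then have $y=\#y'$ with $y'\sqsubseteq z'$, and the successor $(y',n+1)$ works.

For (R2) and (R3), write $z=w\,a_i\#z_1$ with $w\in A^*$. Both $w\,a_iz_1$ and $w\#z_1$ are subwords of $z'$, so an embedding of $y$ into $z$ uses both displayed letters. Hence $y=w'a_i\#y_1$ with $w'\sqsubseteq w$ and $y_1\sqsubseteq z_1$. The same rule applies to $(y,n)$, and the resulting word is a subword of $z'$ because $n\le m$.

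(b) For $\alpha=\omega^{i_1}+\dots+\omega^{i_r}$ with $k\ge i_1\ge\dots\ge i_r$, put $w_\alpha=a_{i_1}\cdots a_{i_r}$. We show by induction on $\alpha$ that

$$\mathrm{val}(w_\alpha\#z,n)\ge\mathrm{val}(w_\alpha z,F_\alpha(n))\quad\text{for all }z,n.$$

For $\alpha=0$ this is (R1). For $\alpha=\gamma+1$, apply (R2), and then the induction hypothesis for $\gamma$ a total of $n+1$ times. For $\alpha=\gamma+\omega^i$ with $i\ge1$, let $\alpha'=\gamma+\omega^{i-1}(n+1)$. By (R3), the induction hypothesis and (a),

$$\mathrm{val}(w_\alpha\#z,n)=\mathrm{val}(w_{\alpha'}\#a_iz,n)\ge\mathrm{val}(w_{\alpha'}a_iz,F_\alpha(n))\ge\mathrm{val}(w_\alpha z,F_\alpha(n)).$$

Now take $\alpha=\omega^k$ and $z=\varepsilon$. ∎

Until the end of Section 4.4, fix a multiply recursive function $H:\mathbb N^2\to\mathbb N\cup\{\infty\}$ that is non-decreasing in its second argument. Let $e\in\mathbb N$, and put $h(n)=H(e,n)$.

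Choose a deterministic Turing machine for $H$, and write its configurations as words padded with blanks $\sqcup$. On input $(e,n)$ it starts in $\mathit{start}\,1^e\,0\,1^n$. If $h(n)$ is finite, it halts in $\mathit{end}\,1^{h(n)}$. It enters the state $\mathit{end}$ in no other case. Choose $k$ and $c$, independent of $e$, such that the computation fits into words of length $F_{\omega^k}(e+n+c)$. Put

$$z_0=\#^{e+c}a_k\#,\qquad W(n)=\mathrm{val}(z_0,n).$$

By Lemma 4.4, $W$ is strictly increasing and $W(n)\ge F_{\omega^k}(e+n+c)$.

The set of messages is the disjoint union of five alphabets: $\{\mathsf b\}$, $\{\mathsf c\}$, $\{\mathsf j\}$, $A\cup\{\#\}$, and the alphabet of configurations. The projections of a channel content onto these alphabets are its *registers*: three numbers $B,C,J$ and two words $Z,Y$. The core of the machine has the following instructions. All assignments are simultaneous, and registers that are not assigned keep their values.

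| name | states | condition | effect |
|---|---|---|---|
| *open* | $s_0\to s_1$ | | $Z:=z_0$, $J:=C$ |
| *up* | $s_1\to s_1$ | $(Z,C)\to(z,n)$ | $(Z,C):=(z,n)$ |
| *begin* | $s_1\to s_2$ | $Z\in A^*$, $C\ge e+J+2$ | $Y:=\mathit{start}\,1^e01^J$ padded to length $C$; $C:=0$, $Z:=\varepsilon$ |
| *sim* | $s_2\to s_2$ | | one step of the Turing machine on $Y$, keeping its length |
| *check* | $s_2\to s_3$ | $Y\in\mathit{end}\,1^v\sqcup^*$ with $v\le B$ | $C:=$ length of $Y$; $Y:=\varepsilon$; $Z:=$ any word in $A^*$ |
| *down* | $s_3\to s_3$ | $(z,n)\to(Z,C)$ | $(Z,C):=(z,n)$ |
| *gain* | $s_3\to s_0$ | $Z=z_0$, $J=C$ | $C:=C+1$, $J:=0$, $Z:=\varepsilon$ |

For each row there is a regular set of action sequences that induces exactly the stated relation on register values. It processes the registers one after another, interleaving those whose lengths are related. Writing $\mathrm{id}_\Gamma=\{\mu/\mu\mid\mu\in\Gamma\}^*$, the interleaved parts are:

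- *open:* $((\mathsf c/\mathsf c)(\varepsilon/\mathsf j))^*$;
- (R2): $\mathrm{id}_A\,(a_0/\#)(\#/\varepsilon)\,((\mathsf c/\mathsf c)(\varepsilon/\#))^*\,(\varepsilon/a_0)\,\mathrm{id}_{A\cup\{\#\}}$;
- (R3): $\mathrm{id}_A\,(a_i/a_{i-1})\,((\mathsf c/\mathsf c)(\varepsilon/a_{i-1}))^*\,(\#/\#)(\varepsilon/a_i)\,\mathrm{id}_{A\cup\{\#\}}$;
- *begin:* $(\mathsf c/\mathit{start})(\mathsf c/1)^e(\mathsf c/0)\,((\mathsf c/1)(\mathsf j/\mathsf j))^*\,(\mathsf c/\sqcup)^*$;
- *check:* $(\mathit{end}/\mathsf c)\,((1/\mathsf c)(\mathsf b/\mathsf b))^*\,(\sqcup/\mathsf c)^*(\mathsf b/\mathsf b)^*$;
- *gain:* $((\mathsf c/\mathsf c)(\mathsf j/\varepsilon))^*(\varepsilon/\mathsf c)$.

Rule (R1) and *sim* are local replacements. The instruction *down* is *up* with reading and writing exchanged.

Finally, each of $s_0,\dots,s_3$ has a loop *swap*, which exchanges two adjacent messages of different registers and copies the rest. Swaps preserve the registers, and they can turn a channel content into any other with the same registers. So every sequence of register updates permitted by the table can be carried out without errors.

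A *round* is a sequence of steps, possibly with losses, that begins with *open* and ends with the next *gain*.

**Lemma 4.5.**

(a) *Suppose that the first step of a round reads $C=n$ and $B\le m$. Then its last step writes $C\le n+1$. If it writes $C=n+1$, then $h(n)\le m$.*

(b) *Let $h(n)\le m$. From state $s_0$ with $B=m$, $C=n$ and the other registers empty, an error-free sequence of steps leads to $s_0$ with $B=m$, $C=n+1$ and the other registers empty.*

*Proof.* (a) Define the *weight* of a channel content to be $\mathrm{val}(Z,C)$ in states $s_1$ and $s_3$, and the length of $Y$ in state $s_2$. The step *open* writes a content of weight $W(n)$. Every step strictly inside the round writes a content of the same weight as the one it reads. For *begin* and *check*, this holds because $\mathrm{val}(z,n')=n'$ when $z\in A^*$. Losses do not increase the weight, by Lemma 4.4(a).

The step *gain* reads $Z=z_0$ and $C=J=n'$ for some $n'$, which has weight $W(n')$. Hence $W(n')\le W(n)$, and so $n'\le n$. This proves the first claim.

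Suppose $n'=n$. Then the weight is constant during the round, so no letter of $Y$ is lost in $s_2$. The register $J$ is set to $n$ by *open*, never increases, and equals $n$ at *gain*. It therefore equals $n$ at *begin*. Thus the Turing machine is simulated correctly on $(e,n)$. Since $B$ never increases, the condition of *check* gives $h(n)\le m$.

(b) Apply *open*, and then *up* until a pair $(z,W(n))$ with $z\in A^*$ is reached. Simulate the Turing machine in this space. Apply *check* with $Z:=z$, retrace the rewriting with *down*, and apply *gain*. Insert swaps where needed. ∎

### 4.4 The Reduction

We complete the machine $\mathcal C$ with an input phase and an output phase. On both scales we add two instructions:

- *out*, from $s_0$ to $s_4$, requires $C\ge1$, sets $C:=C-1$, and empties all other registers;
- *stop*, from $s_4$ to $s_F$, has the action sequences $(\mathsf c/\varepsilon)^*$.

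On the large scale we further add:

- *inc*, a loop at $s_I$, with $(\mathsf b/\mathsf b)^*(\varepsilon/\mathsf b)$;
- *go*, from $s_I$ to $s_0$, with $(\mathsf b/\mathsf b)^*$;
- *dec*, a loop at $s_4$, with $(\mathsf c/\varepsilon)(\mathsf c/\mathsf c)^*$.

The *input* of a computation is its number of *inc* steps, and the *output* is its number of *dec* steps.

On the small scale we add instead:

- *load*, from $s_I$ to $s_0$, with $(\varepsilon/\mathsf b)^*$;
- *move*, a loop at $s_4$, whose sequences consist of one $\mathsf c/\varepsilon$, one $\varepsilon/\mathsf c$ and any number of $\mathsf c/\mathsf c$, in any order.

Here the *input* is the number of messages written by *load*, and the *output* is the number read by *stop*.

**Lemma 4.6.** *On either scale, $\mathcal C$ has a computation with input $m$ and output $n$ if, and only if, $h(n)\le m$. In that case it has an error-free one.*

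*Proof.* In a computation with input $m$ we always have $B\le m$. Whenever the machine is in $s_0$, we have $h(j)\le m$ for all $j<C$. Indeed, this holds initially because $C=0$. It is preserved by losses and swaps, and also by rounds, according to Lemma 4.5(a). If the output is $n$, then *out* reads $C\ge n+1$, so $h(n)\le m$.

Conversely, let $h(n)\le m$. Then $h(j)\le m$ for all $j\le n$. Applying Lemma 4.5(b) for $j=0,\dots,n$ gives $C=n+1$ without errors, after which the output $n$ can be produced. ∎

**Proposition 4.7.** *On either scale, one can compute from $e$ a deterministic one-clock L/U-automaton and an MTL formula whose threshold function is $n\mapsto H(e,n)$. On the large scale the automaton has one location.*

*Proof.* The formula is $\neg\psi_{\mathcal C}$. By Lemma 4.3, a valuation is unsafe exactly if the automaton accepts some encoding under it.

*Large scale.* The single location is initial and final, and has one loop for each letter. The loops for *stop* and *go* reset $x$. The loop for *out* requires $x>p$, and the loop for *inc* requires $x\le q$. There are no other resets or constraints.

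Consider an encoding of a computation with input $m'$ and output $n'$, and recall that it runs backwards. The letter *out* occurs $n'+1$ time units after *stop*. The letters *inc* occur $1,\dots,m'$ time units after *go*. So the encoding is accepted under $\pi_{n,m}$ exactly if $n'\ge n$ and $m'\le m$. Error-free computations have encodings, and $h$ is non-decreasing. Hence, by Lemma 4.6, $\pi_{n,m}$ is unsafe exactly if $h(n)\le m$.

*Small scale.* We take the automaton of [15, Fig. 3], adapt its alphabet, and relax its equalities. Location 1 is initial and location 5 is final.

| edge | letters | constraint | reset |
|---|---|---|---|
| $1\to2$ | *stop* | | $x$ |
| $2\to2$ | $T$ | $x\le q$ | $x$ |
| $2\to3$ | $\Delta$ | $x\le q$ | |
| $3\to3$ | all except *load* | | |
| $3\to4$ | *load* | | $x$ |
| $4\to4$ | $T$ | $x\ge p$ | $x$ |
| $4\to5$ | $\star$ | $x\ge p$ | |

Suppose that an encoding with input $m'$ and output $n'$ is accepted under $\pi_{n,m}$. Its first time unit is cut into $n'+1$ pieces of length at most $1/(n+1)$, so $n'\ge n$. Its last time unit is cut into $m'+1$ pieces of length at least $1/(m+1)$, so $m'\le m$. By Lemma 4.6, $h(n)\le h(n')\le m'\le m$.

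Conversely, let $h(n)\le m$. Take an error-free computation with input $m$ and output $n$, and truncate it after *out*. Choose a timing in which *load* has the offsets $i/(m+1)$ for $1\le i\le m$. The step *out* writes $n$ messages at some set $O$ of offsets. Let $O^*=\{i/(n+1)\mid1\le i\le n\}$.

While $O\ne O^*$, append a *move* step that removes a message at an offset in $O\setminus O^*$, writes one at an offset in $O^*\setminus O$, and copies the others in place. Update $O$ accordingly. After at most $n$ such steps, append *stop*. The resulting encoding is accepted under $\pi_{n,m}$. ∎

### 4.5 Short Counterexamples

We use two known results.

The first is that one can compute, from an MTL formula, a one-clock alternating timed automaton accepting its finite models [14]. A configuration of such an automaton is a finite set of *threads*, each with a location and a clock. At each event, every thread chooses among finitely many options determined by its location and the letter. An option compares the clock with integer constants. It replaces the thread by finitely many threads, each of which inherits or resets the clock. A run starts with one thread, and accepts if all threads present at the end are in accepting locations.

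The second concerns a finite alphabet $\Gamma$. Let $\ell_\Gamma(s)$ be the greatest length of a sequence $y_1,y_2,\dots$ of words over $\Gamma$ such that $|y_i|\le s+i$ and $y_i\not\sqsubseteq y_j$ for all $i<j$. By the lemmas of Higman and König, this number is finite and can be found from $\Gamma$ and $s$ by exhaustive search. The Length Function Theorem [16] implies that, for each fixed $\Gamma$, $\ell_\Gamma$ is bounded by a multiply recursive function. So the search needs only multiply recursive space, and $\ell_\Gamma$ is itself multiply recursive.

It is essential that $\Gamma$ does not depend on the valuation. On the small scale, clearing denominators would enlarge the constants of the formula, and with them $\Gamma$. We avoid this by means of an approximate test.

For $n\ge1$, the test $\mathrm{near}_n(x)$ holds at time $t$ if the interval $(r,t]$ contains at most one multiple of $1/n$. Here $r$ is the time of the last reset of $x$, or $0$ if there was none. Clearly,

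$$x\le 1/n\quad\Longrightarrow\quad\mathrm{near}_n(x)\quad\Longrightarrow\quad x<2/n.\tag{2}$$

An *$n$-variant* of a parametric timed automaton is obtained by replacing each parametric atom on a clock $x$ by $\mathtt{true}$, by $\mathrm{near}_n(x)$, or by a comparison of $x$ with an integer in $\{0,\dots,n\}$.

**Lemma 4.8.** *From a parametric timed automaton $\mathcal A$ and an MTL formula $\varphi$, one can compute a program for a multiply recursive function $\lambda:\mathbb N\to\mathbb N$ with the following property. If an $n$-variant of $\mathcal A$ accepts a word violating $\varphi$, then it accepts such a word with at most $\lambda(n)$ events, whose timestamps are at most $\lambda(n)$ and are rationals with a common denominator at most $\lambda(n)$.*

*Proof.* Let $\mathcal B$ be the alternating automaton for $\neg\varphi$, and let $c_{\mathcal B}$ bound its constants. Let $K$ be the maximum of $2$, $n$, $c_{\mathcal B}$ and the constants of $\mathcal A$. Take a shortest word $(\sigma_1,t_1)\dots(\sigma_N,t_N)$ accepted by both the variant and $\mathcal B$, and fix accepting runs.

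*Abstraction.* The *tokens* after event $i$ are the clocks of $\mathcal A$, the threads of $\mathcal B$, and the $n$ multiples of $1/n$ in $(t_i-1,t_i]$, which we call grid tokens. The *birth time* of a clock or thread is $t_i$ minus its clock value. A grid token is its own birth time. The *age* of a token is $t_i$ minus its birth time. A clock is *old* if its age exceeds $K$, and a thread is *old* if its age exceeds $c_{\mathcal B}$. All other tokens are *young*.

We label a young clock by its name, a young thread by its location and the integer part of its age, and a grid token by $*$. For $\xi\in[0,1)$, let $\Lambda_i(\xi)$ be the set of labels of the young tokens whose age has fractional part $\xi$.

The *body* at $i$ is the word that lists the non-empty sets $\Lambda_i(\xi)$ with $\xi>0$, by increasing $\xi$. Its alphabet does not depend on $n$, and its length is at most $n+i$. The *head* at $i$ consists of:

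- the location of $\mathcal A$ and the set $\Lambda_i(0)$;
- the set of locations of the old threads;
- for each clock, the integer part of its age if it is young, and the mark "old" otherwise.

The number of possible heads is bounded by a number $\kappa$ that is polynomial in $n$.

*Claim.* There are no $i<j$ such that the heads at $i$ and $j$ agree and the body at $i$ is a subword of the body at $j$.

Suppose otherwise. The subword embedding, together with $\Lambda_i(0)=\Lambda_j(0)$, gives each young token at $i$ a *counterpart* at $j$. The counterpart has the same label and the same integer part of its age. The correspondence preserves the order and the equalities among the fractional parts of the ages, and whether they are zero. By linear interpolation, there is an increasing bijection $\rho:\mathbb R\to\mathbb R$ with

$$\rho(t_j)=t_i\qquad\text{and}\qquad\rho(t+1)=\rho(t)+1\ \text{ for all }t,$$

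which sends the birth time of each counterpart to the birth time of its token. The $n$ grid tokens at $i$ have distinct counterparts, and these must be all the grid tokens at $j$. Hence $\rho$ maps the set of multiples of $1/n$ onto itself. Since the heads agree, each old token at $i$ also has an old counterpart at $j$ with the same name or location.

Delete the events $i+1,\dots,j$ and apply $\rho$ to all later timestamps. After event $i$, let the variant take the edges it originally took after event $j$. Let each thread and its descendants copy the choices of the counterpart and its descendants.

Every test has the same outcome as before. For young counterparts, and for clocks reset after event $j$, a tested interval $(r,t]$ becomes $(\rho(r),\rho(t)]$. This preserves both the comparisons of its length with integers and the number of multiples of $1/n$ that it contains. For old tokens that have not been reset, both ages exceed all relevant constants, and $\mathrm{near}_n$ fails for both because $K\ge2$. So both automata accept a shorter word. This contradiction proves the claim.

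*Length.* Number the heads from $1$ to $\kappa$. If the head at $i$ has number $\iota$, let $y_i$ be the word $\triangleleft^{\iota}\triangleright^{\kappa-\iota}$ followed by the body at $i$, where $\triangleleft$ and $\triangleright$ are new letters. These words are over a fixed alphabet $\Gamma$, and $|y_i|\le\kappa+n+i$. By the claim, $y_i\not\sqsubseteq y_j$ for $i<j$. Hence $N\le\ell_\Gamma(\kappa+n)$.

*Timestamps.* Shorten each delay greater than $K+1$, including the initial one, by an integer amount so that it lies in $(K,K+1]$. No test changes its outcome, and all timestamps are now at most $(K+1)N$.

The timestamps have at most $N$ non-zero residues modulo $1/n$. So some increasing bijection of $\mathbb R$ fixes $0$, commutes with adding $1/n$, and sends all timestamps to multiples of $1/(n(N+1))$. It preserves all tests and fixes the integers. Therefore $\lambda(n)=(K+1)(\ell_\Gamma(\kappa+n)+1)$ has the required property. ∎

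**Proposition 4.9.** *On either scale, from an L/U-automaton and an MTL formula with threshold function $\theta$, one can compute a program for a multiply recursive function $\mathrm{cut}:\mathbb N\to\mathbb N$ such that*

$$\theta(2n+1)<\infty\quad\text{implies}\quad\theta(n)\le\mathrm{cut}(n).$$

*On the large scale, $\theta$ itself is multiply recursive.*

*Proof.* *Large scale.* It is enough to assume $\theta(n)<\infty$. Replace $p$ by $n$, and replace the atoms containing $q$ by $\mathtt{true}$. This $(n+1)$-variant accepts a violating word. By Lemma 4.8 it accepts one whose timestamps, and hence all clock values, are at most $\lambda(n+1)$. The original automaton accepts this word under $\pi_{n,m}$ with $m=\mathrm{cut}(n):=\lambda(n+1)+1$.

To compute $\theta(n)$, we test each $m\le\mathrm{cut}(n)$. We return the least $m$ for which $\pi_{n,m}$ is unsafe, or $\infty$ if there is none. Under $\pi_{n,m}$ the automaton is an $(n+m+1)$-variant, so each test only has to enumerate the finitely many words allowed by Lemma 4.8. This needs multiply recursive space.

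*Small scale.* Let $\theta(2n+1)<\infty$. Then a violating word is accepted with $q=1/(2n+2)$ and some $p>0$. Replace each atom containing $p$ by $x>0$, and each atom containing $q$ by $\mathrm{near}_{2n+2}(x)$, where $x$ is the clock in the atom. By (2), this $(2n+2)$-variant accepts the same word.

Put $\mathrm{cut}(n)=\lambda(2n+2)$, and consider the violating word given by Lemma 4.8. On its run, $x>0$ implies $x\ge1/\mathrm{cut}(n)>1/(\mathrm{cut}(n)+1)$. By (2), $\mathrm{near}_{2n+2}(x)$ implies $x<1/(n+1)$. So the original automaton accepts this word under $\pi_{n,\mathrm{cut}(n)}$. ∎

### 4.6 The Decidability Border

**Proof of Theorem 4.2.** Threshold functions are non-decreasing by (1), and multiply recursive by Proposition 4.9. The converse is Proposition 4.7 with $H(e,n)=h(n)$. ∎

**Proof of Theorem 4.1.** For each single $n$, we can decide whether $\theta(n)\le g(n)$ by model checking under $\pi_{n,g(n)}$. We distinguish three cases.

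*Case 1: $g$ is bounded.* Fix a number $n_0$ at which $g$ attains its maximum. If $\theta(n)\le g(n)$ for some $n\ge n_0$, then $\theta(n_0)\le\theta(n)\le g(n)\le g(n_0)$. So it suffices to test $n\le n_0$, and the problem is decidable.

*Case 2: no multiply recursive function $\mathbb N\to\mathbb N$ bounds $g$.* Given an instance, compute the program for $\mathrm{cut}$, and search for a number $n_0$ with $\mathrm{cut}(n_0)\le g(n_0)$. The search terminates by the assumption on $g$. If $\theta(n)\le g(n)$ for some $n\ge2n_0+1$, then $\theta(2n_0+1)$ is finite. By Proposition 4.9, $\theta(n_0)\le\mathrm{cut}(n_0)\le g(n_0)$. So it suffices to test $n\le2n_0$, and the problem is decidable.

*Case 3: $g$ is unbounded and $g\le f$ for a multiply recursive $f:\mathbb N\to\mathbb N$.* Replacing $f(n)$ by $\max_{i\le n}f(i)$, we may assume that $f$ is non-decreasing. Let $\mathrm{time}(e)\in\mathbb N\cup\{\infty\}$ be the running time of the $e$-th Turing machine on the empty input, and put

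$$H(e,n)=1+f(\min(n,\mathrm{time}(e))).$$

This function is multiply recursive and non-decreasing in $n$. By Proposition 4.7, we can compute from $e$ a deterministic one-clock instance with $\theta(n)=H(e,n)$.

If machine $e$ does not halt, then $\theta(n)=1+f(n)>g(n)$ for all $n$. If it halts, then $\theta$ is bounded. Since $g$ is unbounded, we then have $\theta(n)\le g(n)$ for some $n$. Thus the instance is positive exactly if machine $e$ does not halt, and the problem is undecidable. ∎

**Corollary 4.10.** *A set $E\subseteq\mathbb N$ is the set of unsafe integer values for some one-parameter timed automaton and MTL formula if, and only if, its characteristic function is multiply recursive. A deterministic one-clock automaton suffices.*

*Proof.* With the value $n$, the automaton is an $(n+1)$-variant, so Lemma 4.8 gives a multiply recursive membership test. Conversely, put $h(n)=n$ for $n\in E$, and $h(n)=n+1$ otherwise. This function is non-decreasing and multiply recursive. Realise it by Theorem 4.2, and rename $q$ to $p$. The value $n$ is then unsafe exactly if $h(n)\le n$. ∎

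**Corollary 4.11.** *For L/U-automata and MTL formulae, with all non-negative rational valuations admitted, it is decidable whether some valuation is unsafe. It is undecidable whether some valuation is safe, even for deterministic one-clock automata that use only the lower-bound parameter.*

*Proof.* The first claim follows by the argument of [8]: replace $p$ by $0$ and the atoms containing $q$ by $\mathtt{true}$, and apply [14].

For the second, let $H(e,n)=\infty$ if $\mathrm{time}(e)\le n$, and $H(e,n)=0$ otherwise. Take the large-scale instance of Proposition 4.7, and delete the constraint $x\le q$. An integer value $n$ of $p$ is now safe exactly if $H(e,n)=\infty$. If a rational value is safe, then so is every larger integer. Hence a safe valuation exists exactly if machine $e$ halts. ∎

## 5 Discussion

The undecidability found in [15] does not depend on parametric equality. A single clock keeps the problem undecidable under every unbounded slack with a multiply recursive bound. Decidability returns for larger computable slack because the allowance $g(n)$ then covers, for some $n$, everything that a shortest counterexample can need.

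Our results concern finite words and the pointwise semantics, and our formulae use the punctual interval $[1,1]$. We have not located the border for fragments of MTL that exclude such intervals.

On the small scale, our description of the threshold functions is incomplete. Every non-decreasing multiply recursive function occurs, by Proposition 4.7. Every finite-valued threshold function has a multiply recursive bound, by Proposition 4.9. This suffices for Theorem 4.1, but the test $\mathrm{near}_n$ loses a factor of two and does not determine exact values. We leave open whether small-scale threshold functions must themselves be multiply recursive.
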